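# Shortest Diffusion Paths Determine the Stabilizability of Generic Boundary-Coupled Hyperbolic-Parabolic PDE Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with networks of scalar transport and diffusion-reaction equations with spatially varying coefficients, coupled at their boundaries in an arbitrary topology. All subsystems are assumed to be connected to one input and one measurement, and different parabolic subsystems are assumed to have separated spectra. For almost all coupling gains, a time-invariant compensator attains any decay rate, and even a finite settling time, for sufficiently smooth disturbances. The price is determined exactly by shortest paths in a graph in which only diffusion has positive length. Up to finitely many derivatives, the least possible growth of the closed-loop gain on the half-plane of the desired decay is $\exp(\Gamma\operatorname{Re}\sqrt s)$. Here, $\Gamma$ is the length of the shortest route from the input through a hyperbolic loop to the measurement, maximized over the loops that decay too slowly. A second formula gives the Gevrey regularity that disturbances need if any control at all is to recover from them. Under the same assumptions, networks without hyperbolic loops are brought to rest in finite time from every $L_2$ state by a time-invariant compensator with smooth kernels.

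## I. Introduction

The boundary control of interconnected hyperbolic and parabolic PDEs has mainly been developed with the backstepping method, starting from cascades [2] and bidirectionally coupled scalar equations [3] (see the survey [4]). Deutscher, Gehring and Jung [1] treat a general hyperbolic and a general parabolic subsystem in strict feedback or strict feedforward form, with actuation and sensing through the hyperbolic part. Among the problems left open in [1] are the reversed order of the subsystems, networks of arbitrary topology, and finite-time stabilization. The underlying question is which interconnections of the two types of PDEs can be stabilized, and at what cost.

For networks of a single type, much more is known. Hyperbolic networks are stabilized in [5], [7], and the related integral difference equations are treated in [6] by solving a corona problem. Networks of strings are studied in [8], and an algebraic approach to constant-coefficient networks by Bézout identities is given in [9]. For mixed systems, the spectral analysis of one heat and one wave equation shows that the location of the input is decisive [10]–[12]. In particular, the boundary cascade in [11], where the heat equation drives the wave equation, is not null controllable for finitely smooth data. It is null controllable for data with exponentially weighted modal coefficients. No corresponding result seems to be available for general mixed networks.

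In this paper, the question is answered for networks of scalar transport and diffusion-reaction equations with boundary couplings. Neither a strict feedback form nor a condition on the transport times is needed. Each parabolic subsystem is assigned its diffusion length, and all other connections have length zero, which defines a distance $d$. Under a connectivity and a nonresonance assumption, the following holds for almost all coupling gains. The maxima are taken over the hyperbolic loops $\mathcal C$ that decay too slowly.

1. All disturbances of Gevrey radius $\rho\ge0$ at a port $i$ can be rejected by some control if and only if $\rho\ge\max_{\mathcal C}[d(u,\mathcal C)-d(i,\mathcal C)]$ (Theorem 1).
2. A stabilizing time-invariant compensator whose closed-loop gain grows at most like $e^{\rho\operatorname{Re}\sqrt s}$ exists if and only if $\rho\ge\max_{\mathcal C}[d(u,\mathcal C)+d(\mathcal C,y)]$ (Theorem 2).
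3. If every hyperbolic loop lies on a route of length zero from $u$ to $y$, then a time-invariant compensator brings every $L_2$ state to rest in finite time, with signals that are distributions in time (Theorem 3). Time-varying gains, as anticipated in [1] and used for the heat equation in [13], are thus not needed if the compensator has memory.

Consequently, reversing the order in [1] changes the nature of the problem. An unstable hyperbolic loop behind a diffusion can be stabilized, but only with a loss of infinitely many derivatives.

The generic viewpoint is that of structural controllability [14], where shortest paths are known to give relative degrees [15]. The compensator is assembled as in the factorization approach [17], and the Bézout equations are solved by Hörmander's method [16]. The main new step is a lower bound with sharp exponential weights on the whole complex plane, which is obtained by inserting one coupling at a time. In-domain and integral couplings, which are admitted in [1], are not covered. Finite losses of derivatives and the settling time are not optimized.

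Section II states the problem, and Section III analyzes the characteristic functions. The state feedback, the observer and the compensator are derived in Sections IV–VI. Examples follow in Section VII.

*Notation.* A dot denotes $\partial_t$, a prime on a function denotes $\partial_z$, and $e_i$ is a unit vector. For $s\in\mathbb C$, let
$$r=\operatorname{Re}\sqrt s\ge0,\qquad P=(16+|s|)e^{\max\{-\operatorname{Re}s,0\}},\qquad \Pi=(16+|s|)e^{|\operatorname{Re}s|}.$$
Note that $|r(s_1)-r(s_2)|\le|s_1-s_2|^{1/2}$, so $e^r$, $P$ and $\Pi$ vary by bounded factors on discs of fixed radius. The letters $K$ and $c_0$ denote large and small positive constants, which do not depend on $s$ and may change from line to line. The submatrix of $W$ with rows $I$ and columns $J$ is $W_{IJ}$.

## II. Problem formulation

The network consists of finitely many subsystems on $z\in[0,1]$. A *line* is the hyperbolic subsystem
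$$\dot x=\lambda(z)x'+\beta(z)x,\qquad x(1)=v,\qquad \eta=x(0)\tag{1}$$
with $0<\lambda\in C^1[0,1]$, $\beta\in C[0,1]$ and the transport time $\tau=\int_0^1\lambda^{-1}\mathrm dz$. A *rod* is the parabolic subsystem
$$\begin{aligned}\dot w&=\theta(z)w''+f(z)w,\\ v^0&=w'(0)-qw(0),\quad \eta^0=w(0),\qquad v^1=w(1),\quad \eta^1=w'(1)\end{aligned}\tag{2}$$
with $0<\theta\in C^2[0,1]$, $f\in C[0,1]$, $q\in\mathbb R$ and the *diffusion length* $L=\int_0^1\theta^{-1/2}\mathrm dz$.

Each input-output pair is called a *port*, so a line has one port and a rod has two. With all port signals collected in vectors $v$ and $\eta$, the interconnection reads
$$v=W\eta+bu+g,\qquad y=c^\top\eta+\nu .\tag{3}$$
Here, $u$ is the scalar input, $y$ the scalar measurement, $g$ a disturbance and $\nu$ a measurement error. A prescribed set of entries of $W$, $b$, $c$ are free real *gains*, and all other entries vanish. "Almost all" refers to the Lebesgue measure on the gains, with the coefficients in (1), (2) fixed. Heterodirectional systems are represented by several lines.

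**Definition 1 (Diffusion distance).** The network graph has the ports, $u$ and $y$ as vertices. The gains $W_{ij}$, $b_i$ and $c_j$ give edges $j\to i$, $u\to i$ and $j\to y$ of length zero. The two ports of a rod are joined in both directions by edges of length $L$. The length of a shortest path from $i$ to $j$ is $d(i,j)\in[0,\infty]$.

Signals are identified with their Laplace transforms, and solutions are understood in this sense. For a rod, let $\varphi(z,s)$ and $\psi(z,s)$ solve $\theta w''+fw=sw$ with the Cauchy data $(1,q)$ and $(0,1)$ at $z=0$. Without arguments, $\varphi,\psi,\varphi',\psi'$ denote the values at $z=1$, so that $\varphi\psi'-\varphi'\psi=1$. For zero initial conditions (ICs), one obtains $\eta=\Phi v$, where $\Phi$ is symmetric and block diagonal with the blocks
$$\Phi_{\rm line}=e^{\int_0^1\beta/\lambda\,\mathrm dz}e^{-\tau s},\qquad \Phi_{\rm rod}=\frac1\varphi\begin{bmatrix}-\psi&1\\1&\varphi'\end{bmatrix},\qquad \det\Phi_{\rm rod}=-\frac{\psi'}{\varphi}.\tag{4}$$
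Hence $\eta=G(bu+g)$ with $G=(I-\Phi W)^{-1}\Phi$.

By the Liouville transformation and Sturm–Liouville theory [18, Sec. 1.1], the functions $\varphi,\psi,\varphi',\psi'$ are entire, and their zeros are real, simple and bounded above. Up to positive constant factors,
$$\begin{aligned}\varphi,\ \psi'&=\cosh(L\sqrt s)+O(|s|^{-1/2}e^{Lr}),\\ \sqrt s\,\psi,\ \varphi'/\sqrt s&=\sinh(L\sqrt s)+O(|s|^{-1/2}e^{Lr}).\end{aligned}\tag{5}$$
If $F$ is one of these four functions and $Z$ its zero set, then
$$|F(s)|\ge c_0(1+|s|)^{-1}e^{Lr}\min\{1,\operatorname{dist}(s,Z)\}.\tag{6}$$
This follows from (5) outside small discs around the zeros in the $\sqrt s$-plane. Inside the disc at $\sqrt\zeta$, it follows from the maximum principle for $(\sqrt s-\sqrt\zeta)/F$.

Let $\Phi^0$ be the diagonal part of $\Phi$, and let $L_0>0$ be a lower bound of the diffusion lengths. For $r\to\infty$, (5) yields
$$\Phi-\Phi^0=O(e^{-L_0r}),\qquad \Phi_{ii}=s^{\pm1/2}(\phi_i+o(1)),\quad \phi_i\ne0,\tag{7}$$
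where $i$ is any port of a rod.

**Definition 2 (Critical loops).** A *component* is a strongly connected component $\mathcal C$ of the graph formed by the ports and the gains in $W$. Its characteristic function is
$$\Delta_{\mathcal C}=\det(I-\Phi^0_{\mathcal{CC}}W_{\mathcal{CC}}).\tag{8}$$
A component is a *(hyperbolic) loop* if it contains a cycle through a line. Its abscissa $\omega_{\mathcal C}\in[-\infty,\infty]$ is the upper limit of $\operatorname{Re}s$ over the zeros of $\Delta_{\mathcal C}$ as $r\to\infty$. For a desired decay rate $\alpha\in\mathbb R\cup\{\infty\}$, the loop is *$\alpha$-critical* if $\omega_{\mathcal C}\ge-\alpha$.

Such zeros exist by Lemma 2 below. All ports of a component have the same distances, so that expressions like $d(u,\mathcal C)$ are well defined. The value $\alpha=\infty$ stands for a finite settling time, and then every loop is critical.

**Assumption 1 (Connectivity).** Every port $i$ satisfies $d(u,i)<\infty$ and $d(i,y)<\infty$.

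**Assumption 2 (Nonresonance).** There is a $K$ such that $|\zeta-\tilde\zeta|\ge e^{-K(1+|\zeta|)}$ whenever $\zeta$ is a zero of $\varphi$ for one rod and $\tilde\zeta$ is a zero of $\varphi\psi\varphi'$ for another rod.

Assumption 2 excludes, for instance, identical rods in parallel. It is void for a single rod. Since the zeros grow quadratically, the Borel–Cantelli lemma shows that it holds after adding almost any constants to the reaction coefficients. Both assumptions are in force from now on.

To specify stability, let $\Omega_\alpha=\{\operatorname{Re}s>-\alpha\}$. The symbol $\alpha'$ denotes some number greater than $\alpha$, with $\alpha'=\infty$ if $\alpha=\infty$. For $\rho\in\mathbb R$, the class $\mathcal E^\rho_\alpha$ consists of the functions that are holomorphic on some $\Omega_{\alpha'}$ and satisfy there
$$|F(s)|\le P^Ke^{\rho r}\quad\text{for some }K.\tag{9}$$
These classes have the following meaning.

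- For finite $\alpha$, the signals in $\mathcal E^0_\alpha$ are finite sums of derivatives of causal continuous functions of size $O(e^{-\alpha't})$.
- By the Paley–Wiener–Schwartz theorem, $\mathcal E^0_\infty$ consists of the causal distributions with compact support.
- For $\rho>0$, the signals in $\mathcal E^{-\rho}_\alpha$ are smooth of Gevrey order two, because $r(\mathrm i\omega)=\sqrt{|\omega|/2}$. The number $\rho$ is called their *Gevrey radius*. A transfer function in $\mathcal E^\rho_\alpha$ reduces this radius by at most $\rho$.

If the port signals belong to $\mathcal E^\rho_\alpha$, then so do the states as $L_2$-valued functions. This is clear for a line. For a rod, $w=\eta^0\varphi(\cdot,s)+v^0\psi(\cdot,s)$ gives holomorphy, and it gives the bound for bounded $r$. For large $r$, the point $s$ has distance at least one from the spectrum of the self-adjoint rod operator, so that $\|w\|\le K|s|(|v^0|+|v^1|)$.

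**Definition 3 (Recovery and stabilization).** A disturbance $g$ is *$\alpha$-recoverable* if $G(bu+g)\in\mathcal E^0_\alpha$ for some $u\in\mathcal E^0_\alpha$. Consider a compensator $u=C(s)y$ with $C$ meromorphic on some $\Omega_{\alpha'}$ and $Cc^\top Gb\not\equiv1$. It is *$\alpha$-stabilizing with exponent $\rho$* if the closed-loop transfer functions $(g,\nu)\mapsto u$ lie in $\mathcal E^\rho_\alpha$ and those of $(g,\nu)\mapsto\eta$ lie in $\mathcal E_\alpha^{\max\{\rho,0\}}$.

Recoverability does not restrict how $u$ is generated. A disturbance that is not recoverable therefore also defeats nonlinear and time-varying controllers with full information.

## III. Characteristic functions

### A. Growth Estimates

Let $a$ be the product of the functions $\varphi$ of all rods, and let $\ell$ be the sum of their diffusion lengths. Define
$$\Delta=a\det(I-\Phi W),\quad A=\Delta G,\quad n=Ab,\quad o^\top=c^\top A,\quad N=c^\top Ab.\tag{10}$$

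**Lemma 1 (Growth).** For all values of the gains, $\Delta$ and the product of $\Delta$ with any minor of $G$ belong to $\mathcal E^\ell_\infty$. Moreover, $A_{ji}\in\mathcal E_\infty^{\ell-d(i,j)}$, where $A_{ji}=0$ if $d(i,j)=\infty$.

*Proof.* For every matrix $W$, the Cauchy–Binet formula gives
$$\Delta=\sum_{|I|=|J|}(-1)^{|I|}\det W_{IJ}\cdot a\det\Phi_{JI}.\tag{11}$$
By (4), a nonzero coefficient $a\det\Phi_{JI}$ is, up to its sign, a product with one factor per subsystem. A line contributes $1$ or $\Phi_{\rm line}$. A rod contributes $1$ if $I$ contains only one of its ports and $J$ only the other, and one of $\varphi,\psi,\varphi',\psi'$ otherwise. Thus all coefficients lie in $\mathcal E^\ell_\infty$. Comparing coefficients in $\Delta(W+E)=\Delta(W)\det(I-GE)$ for a variable matrix $E$ proves the first claim.

Fix $i$ and let $D=\operatorname{diag}(e^{\delta_jr})$, where $\delta_j=\min\{d(i,j),\ell\}$. Along an edge, $\delta_j$ increases by at most the length of that edge. Hence $D\Phi D^{-1}$ and $DWD^{-1}$ are $O(P^K)$ for large $r$. Since $A=a\operatorname{adj}(I-\Phi W)\Phi$, it follows that $DAD^{-1}=O(P^Ke^{\ell r})$. Finite distances do not exceed $\ell$, so column $i$ gives the asserted bound. For bounded $r$, the bound follows from the first claim. If $d(i,j)=\infty$, then $G_{ji}=0$ by block triangularity. ∎

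### B. Spectra of the Loops

The matrix $W$ is block triangular with respect to the components. By (7), every union $\mathcal T$ of components therefore satisfies
$$\det\big((I-\Phi W)_{\mathcal{TT}}\big)=\prod_{\mathcal C\subset\mathcal T}\Delta_{\mathcal C}+O(P^Ke^{-L_0r})\tag{12}$$
for large $r$.

**Lemma 2 (Loop spectra).** For all gains outside a proper algebraic set, the following holds.

(a) There is a $K_0$ such that $|\Delta|\ge c_0e^{\ell r}$ for $\operatorname{Re}s\ge K_0\log P$.

(b) For each loop, $\Delta_{\mathcal C}$ has zeros with $r\to\infty$, and all such zeros satisfy $\operatorname{Re}s=O(\log|s|)$.

(c) If a component is not an $\alpha$-critical loop, then $|\Delta_{\mathcal C}|\ge c_0$ for all $s$ with large $r$ in some $\Omega_{\alpha'}$.

*Proof.* Expand (8) into the terms $(-1)^{|I|}\det W_{II}\prod_{i\in I}\Phi_{ii}$ with $I\subset\mathcal C$. The polynomial $\det W_{II}$ is nonzero exactly if $I$ is a disjoint union of cycles. Grouping these terms by their total transport time $\tau$ and using (7) gives
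$$\Delta_{\mathcal C}=\sum_\tau e^{-\tau s}s^{\sigma_\tau}\big(p_\tau+o(1)\big),\qquad r\to\infty,\tag{13}$$
where $\sigma_\tau$ is the highest power in the group. Different principal minors have no common monomial, so each $p_\tau$ is a nonzero polynomial in the gains. Exclude the zeros of these polynomials.

The value $\tau=0$ occurs with $\sigma_0\ge0$, and a positive $\tau$ occurs exactly for loops. Outside a region $|\operatorname{Re}s|\le K\log|s|$, one term dominates in (13), and to the right of this region it is the term with $\tau=0$. Together with (12), this proves (a), the second part of (b), and (c) for components that are not loops.

Now let $r(s_m)\to\infty$ and $M_m=\max_\tau|e^{-\tau s_m}s_m^{\sigma_\tau}|\ge1$. By (13), a subsequence of $\Delta_{\mathcal C}(s_m+\cdot)/M_m$ converges locally uniformly to a nonzero exponential sum, called a *limit function*.

For a loop, choose $\kappa\in\mathbb R$ such that $\max_\tau(\sigma_\tau-\kappa\tau)$ is attained at least twice, and take $s_m=\kappa\log m+\mathrm im$. The limit function then has at least two terms, and hence a zero by Hadamard's factorization theorem. Hurwitz's theorem proves (b).

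Finally, let $\omega_{\mathcal C}<-\alpha'<-\alpha$. If $\Delta_{\mathcal C}(s_m)\to0$ with $s_m\in\Omega_{\alpha'}$ and $r(s_m)\to\infty$, then the limit function vanishes at the origin. Hurwitz's theorem yields zeros at distance $o(1)$ from $s_m$, which contradicts $\omega_{\mathcal C}<-\alpha'$. ∎

The next lemma is the source of all necessary conditions. It shows that an exponentially small term cannot remove the poles of a critical loop.

**Lemma 3 (Persistence of poles).** Let the gains be as in Lemma 2, let $\mathcal C$ be an $\alpha$-critical loop, and let $\alpha'$ be given. There are closed discs $\mathbb B_m\subset\Omega_{\alpha'}$ of a common radius, whose centers satisfy $|s_m|\to\infty$ and $\operatorname{Re}s_m=O(\log|s_m|)$, with the following properties.

(a) On $\partial\mathbb B_m$, one has $|G_{ji}|\le P^Ke^{-d(i,j)r}$.

(b) No matrix function $H$ that is holomorphic on $\mathbb B_m$ for all large $m$ satisfies $H-G_{\mathcal{CC}}=O(P^Ke^{-\delta r})$ on $\partial\mathbb B_m$ with some $\delta>0$.

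*Proof.* Take zeros $s_m$ of $\Delta_{\mathcal C}$ in $\Omega_{\alpha'}$ with $r(s_m)\to\infty$ that stay away from $\partial\Omega_{\alpha'}$. Pass to a subsequence along which all components have limit functions. Choose a small radius such that none of these functions vanishes on the corresponding circle.

On the discs, $P^K|s|^Ke^{-\delta r}\to0$ for all $K$ and $\delta>0$. By (12), both $\det(I-\Phi^0W)$ and $\det(I-\Phi W)$ are bounded away from zero on the circles for large $m$. With Lemma 1, this proves (a).

Furthermore, (7) and block triangularity yield
$$G_{\mathcal{CC}}=J^{-1}+O(P^Ke^{-L_0r}),\qquad J=(\Phi^0_{\mathcal{CC}})^{-1}-W_{\mathcal{CC}},$$
on the circles. The matrix $J$ is holomorphic and polynomially bounded on the discs. A function $H$ as in (b) would give $JH-I\to0$ on the circles, and thus at the centers by the maximum principle. This contradicts $\det J(s_m)=0$. ∎

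## IV. State feedback design

### A. Successive Insertion of the Couplings

The design requires that $\Delta$ and the $n_j$ are never simultaneously much smaller than the bounds in Lemma 1. To show this, call $F\in\mathcal E^\kappa_\infty$ *$\kappa$-regular* if, for some $K$, every disc $\mathbb D(s)$ with center $s$ and radius $1/\Pi(s)$ contains a point where $|F|\ge\Pi^{-K}e^{\kappa r}$. The following facts are proved in the appendix.

**Lemma 4 (Regular functions).**

(a) A function $F\in\mathcal E^\kappa_\infty$ with zero set $Z$ is $\kappa$-regular if and only if there are $M$ and $K$ such that each $\mathbb D(s)$ contains at most $M$ zeros and
$$|F(s)|\ge\Pi^{-K}e^{\kappa r}\min\{1,\operatorname{dist}(s,Z)\}^M.\tag{14}$$
In this case, for fixed $\epsilon\in(0,1]$, every $s$ is the center of a circle of radius at most $\epsilon/\Pi(s)$ on which $|F|\ge\Pi^{-K}e^{\kappa r}$.

(b) Let $F$ be a polynomial in real parameters, affine in each of them, with coefficients in $\mathcal E^\kappa_\infty$. If one coefficient is $\kappa$-regular, then $F$ is $\kappa$-regular for almost all parameter values.

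(c) Let $F$ be a vector with entries $F_j\in\mathcal E^{\kappa_j}_\infty$, and put $\|F\|=\max_j|F_j|e^{-\kappa_jr}$. If an entry $F_j$ is $\kappa_j$-regular and $\|F\|\ge\Pi^{-K}$ at its zeros, then such a bound holds on $\mathbb C$.

(d) Let $F$ and $j$ be as in (c), and let $\tilde F$ be a vector with entries in the same classes and $\tilde F_j=0$. For almost all $\gamma\in\mathbb R$, there is a $K$ such that $\|F+\gamma\tilde F\|\ge\Pi^{-K}$ on $\mathbb C$.

By (a), products of regular functions are regular, and their exponents add. The function $\Phi_{\rm line}$ is $0$-regular, and $\varphi,\psi,\varphi',\psi'$ are $L$-regular by (6).

**Lemma 5 (Uniform coprimeness).** For almost all gains, $\Delta$ is $\ell$-regular and
$$|\Delta|+\sum_j|n_j|e^{d(u,j)r}\ge P^{-K}e^{\ell r},\qquad s\in\mathbb C.\tag{15}$$

*Proof.* The constant coefficient in (11) is $a$, so $\Delta$ is regular by Lemma 4(b). Consider $F=(\Delta,n)$ with the exponents $\ell$ and $\ell-d(u,j)$. It suffices to prove $\|F\|\ge\Pi^{-K}$. Indeed, $\Pi\le P^{1+K_0}$ for $\operatorname{Re}s\le K_0\log P$, and Lemma 2(a) covers the remaining region.

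The gains of $W$ and $b$ are inserted successively. Gains not yet inserted are zero, while the distances always refer to the complete graph.

*Step 1: Order of insertion.* Choose a tree of shortest paths from $u$ to all ports. Number the ports so that each comes after its predecessor in the tree. The tree edge entering the first port of a subsystem is a gain, and these gains form the initial network. Next, insert the other gains of the tree in the order of the ports they enter, and then all remaining gains. Thus, whenever a gain $W_{ij}$ is added to the initial network or a later one, the tree path from $u$ to $j$ is already present.

*Step 2: Initial network.* Let the initial gains be nonzero. Each subsystem is fed by exactly one edge, which comes from $u$ or from an earlier subsystem. Hence $\Delta=a$.

Let $\zeta$ be a zero of $\varphi$ for some rod, and let $j$ be the port opposite to the one at which this rod is fed. Then $n_j/a$ is the product of the gains and transfer functions along the unique path to $j$. The last factor is $1/\varphi$. Up to a nonzero constant, $n_j$ is therefore a product of line factors and of one of $1,\varphi,\psi,\varphi'$ for each *other* rod. Since $\zeta$ is real and $r(\zeta)$ is bounded, Assumption 2 and (6) give $\|F(\zeta)\|\ge\Pi(\zeta)^{-K}$. Lemma 4(c) extends this bound to $\mathbb C$.

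*Step 3: Insertion of a gain.* Suppose that the bound holds for almost all values of the gains inserted so far. The vector $F$ is affine in the next gain. If this gain is $b_i$, then the entry $\Delta$ does not depend on it. Since $\Delta$ is regular for almost all previous gains, Lemma 4(d) applies.

If the next gain is $W_{ij}$, use
$$n_j=-\partial_\gamma\Delta(W+\gamma be_j^\top).$$
As $\Delta$ is affine in column $j$ of $W$, the entry $n_j$ does not depend on this column. It remains to show that $n_j$ is regular.

The tree path to $j$ enters subsystems through a set $I$ of ports and leaves them through a set $J$, where $j\in J$ counts as the last exit. By (11), the product of the gains on this path has the coefficient $\pm a\det\Phi_{JI}$ in $n_j$. A rod crossed by the path contributes the factor $1$, and every other rod contributes an $L$-regular factor. The crossed rods have the total length $d(u,j)$, so this coefficient is $(\ell-d(u,j))$-regular.

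All coefficients of $n_j$ lie in $\mathcal E_\infty^{\ell-d(u,j)}$, because Lemma 1 holds for all values of the gains. By Lemma 4(b), $n_j$ is regular for almost all previous gains, and Lemma 4(d) applies again.

The set of gains for which the bound holds is a countable union of closed sets. Hence Fubini's theorem completes the induction. ∎

The regularity of $\Delta$ also gives a *division rule*: if $F\in\mathcal E^\kappa_\alpha$ and $F/\Delta$ is holomorphic, then $F/\Delta\in\mathcal E_\alpha^{\kappa-\ell}$. For $\operatorname{Re}s\ge K_0\log P$, this follows from Lemma 2(a). Elsewhere, apply the maximum principle on the circles of Lemma 4(a), after decreasing a finite $\alpha'$ slightly.

### B. Controller Bézout Equation

The next lemma, also proved in the appendix, converts lower bounds into Bézout identities without any loss in the exponents.

**Lemma 6 (Weighted Bézout equation).** Let finitely many $F_j\in\mathcal E^{\kappa_j}_\infty$ satisfy $\sum_j|F_j|e^{-\kappa_jr}\ge P^{-K}$ on some $\Omega_{\alpha'}$. Then $\sum_jk_jF_j=1$ has a solution with $k_j\in\mathcal E_\alpha^{-\kappa_j}$. It can be chosen real on the real axis if the $F_j$ are.

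Let $S$ be the union of the $\alpha$-critical loops. Only the ports in $S$ require a high gain.

**Lemma 7 (Controller Bézout equation).** Let the gains be as in Lemmas 2 and 5. For every $\alpha$ and every $\mu\ge0$, the equation
$$k_0\Delta+k^\top n=1\tag{16}$$
has a solution with $k_0\in\mathcal E_\alpha^{-\ell}$ and
$$e^sk_j\in\mathcal E_\alpha^{d(u,j)-\ell}\quad(j\in S),\qquad e^sk_j\in\mathcal E_\alpha^{-\mu-\ell}\quad(j\notin S).$$

*Proof.* By Lemma 6, it suffices to verify
$$|\Delta|+\sum_{j\in S}|e^{-s}n_j|e^{d(u,j)r}+\sum_{j\notin S}|e^{-s}n_j|e^{-\mu r}\ge P^{-K}e^{\ell r}\tag{17}$$
on some $\Omega_{\alpha'}$. In view of Lemma 2(a), one may assume $\operatorname{Re}s\le K_0\log P$ and drop the factors $e^{-s}$. If $r\le K_1\log P$ for a fixed $K_1$, all exponential weights are bounded by powers of $P$, and (17) follows from (15).

Let $r\ge K_1\log P$, and let $\mathcal T$ be the complement of $S$. With $D=\operatorname{diag}(e^{d(u,j)r})$, one has
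$$(I-D\Phi WD^{-1})\,Dn=D\Phi b\,\Delta ,$$
where $D\Phi WD^{-1}$ and $D\Phi b$ are $O(P^K)$. For large $K_1$, (12) and Lemma 2(c) bound the determinant of the $\mathcal{TT}$ block away from zero. Cramer's rule gives
$$|(Dn)_{\mathcal T}|\le P^K\big(|(Dn)_S|+|\Delta|\big).$$
Inserting this in (15) proves (17). ∎

Lemmas 5 and 7 do not involve the measurement. The resulting controller is a dynamic feedback of the boundary values $\eta$ of the state.

**Theorem 1 (State feedback controller).** Under Assumptions 1 and 2, the following holds for almost all gains. Let $\alpha\in\mathbb R\cup\{\infty\}$, let $i$ be a port and let $\rho\ge0$. All disturbances $g=e_ig_0$ with $g_0\in\mathcal E_\alpha^{-\rho}$ are $\alpha$-recoverable if and only if
$$\rho\ge\rho_i(\alpha):=\max_{\mathcal C\ \alpha\text{-critical}}\big[d(u,\mathcal C)-d(i,\mathcal C)\big],\tag{18}$$
where $\max\emptyset=-\infty$. If (18) holds, the feedback $k_0u=-k^\top\eta$ achieves the recovery. If it fails, there is a smooth $g_0\in\mathcal E_\infty^{-\rho}$ of finite duration for which $e_ig_0$ is not recoverable.

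*Proof.* *Sufficiency.* The factor $e^{-s}$ in $k$ gives $k^\top n\to0$ for real $s\to\infty$, so $k_0\not\equiv0$. From $\Delta\eta=Ag+nu$ and (16), the closed loop satisfies
$$u=-k^\top Ag,\qquad \Delta\eta=(A-nk^\top A)g.\tag{19}$$
Moreover,
$$A-nk^\top A=k_0\Delta A+\sum_jk_j\big(n_jA-ne_j^\top A\big).$$
Each entry of $n_jA-ne_j^\top A$ is $\Delta^2$ times a linear combination of $2\times2$ minors of $G$. By Lemma 1, the map $g\mapsto\eta$ is therefore holomorphic.

Lemmas 1 and 7 give $k^\top Ae_i\in\mathcal E_\alpha^{\max\{\rho_i,0\}}$. By the division rule, column $i$ of the map $g\mapsto\eta$ lies in the same class. Hence (18) implies $u,\eta\in\mathcal E^0_\alpha$.

*Necessity.* Let $\rho<d(u,\mathcal C)-d(i,\mathcal C)$ for a critical loop. After increasing $\rho$ slightly, assume $\rho>0$. Apply Lemma 6 on $\mathbb C$ to $\cosh(\rho\sqrt s)$ with exponent $\rho$ and to the constant $1$ with exponent $1$. Its hypothesis holds because $|\cosh(\rho\sqrt s)|\ge\sinh(\rho r)$. This yields $g_0\in\mathcal E_\infty^{-\rho}$ with
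$$g_0\cosh(\rho\sqrt s)=1+O(P^Ke^{-r}).$$
In particular, $1/g_0$ is holomorphic and $O(e^{\rho r})$ on the discs of Lemma 3 for large $m$.

Next, consider the subnetwork of all ports reachable from $i$, with the input vector $e_i$. Its transfer matrix is the corresponding block of $G$. Lemma 7 applies to it for almost all $W$, because (15) is unaffected by a nonzero scaling of the input vector. Formula (19) for this subnetwork and the triangle inequality provide a row vector $U\in\mathcal E_\alpha^{d(i,\mathcal C)}$ such that $G_{\mathcal{CC}}+G_{\mathcal Ci}U$ is holomorphic.

Suppose that $u\in\mathcal E^0_\alpha$ recovers $e_ig_0$. Then $\eta_{\mathcal C}=G_{\mathcal Ci}g_0+(Gb)_{\mathcal C}u$ is holomorphic. Hence
$$H=G_{\mathcal{CC}}+G_{\mathcal Ci}U-\frac{\eta_{\mathcal C}U}{g_0}=G_{\mathcal{CC}}-(Gb)_{\mathcal C}\frac{uU}{g_0}$$
is holomorphic on the discs. By Lemma 3(a), the last term is $O(P^Ke^{-\delta r})$ on their boundaries, where $\delta=d(u,\mathcal C)-d(i,\mathcal C)-\rho>0$. This contradicts Lemma 3(b). ∎

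## V. Observer design

Since $\Phi$ is symmetric, replacing $(W,b,c)$ by $(W^\top,c,b)$ reverses all edges and transposes $G$. It preserves $\Delta$, the loops and their abscissas. Lemma 7 for this dual network gives the next result.

**Lemma 8 (Observer Bézout equation).** For almost all gains and every $\alpha$, the equation
$$l_0\Delta+o^\top l=1\tag{20}$$
has a solution with $l_0\in\mathcal E_\alpha^{-\ell}$ and $l_i\in\mathcal E_\alpha^{d(i,y)-\ell}$.

By the dual of (19), the matrix $G_{\rm o}=G-Al\,c^\top G$ is holomorphic on some $\Omega_{\alpha'}$. The observer $\hat\eta=G_{\rm o}bu+Al\,y$ thus has the error
$$\eta-\hat\eta=G_{\rm o}g-Al\,\nu ,$$
whose transfer functions have no poles in this half-plane.

## VI. Observer-based compensator

Combining (16) and (20) attains the best exponent of all time-invariant compensators.

**Theorem 2 (Observer-based compensator).** Under Assumptions 1 and 2, the following holds for almost all gains. Let $\alpha\in\mathbb R\cup\{\infty\}$ and $\rho\in\mathbb R$. An $\alpha$-stabilizing compensator with exponent $\rho$ exists if and only if
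$$\rho\ge\Gamma(\alpha):=\max_{\mathcal C\ \alpha\text{-critical}}\big[d(u,\mathcal C)+d(\mathcal C,y)\big].\tag{21}$$
In this case, it can be chosen as the delayed recursion
$$u=Qy+Tu,\qquad e^sQ,\ e^sT\in\mathcal E^\rho_\alpha.\tag{22}$$

*Proof.* *Sufficiency.* Apply Lemma 7 with $\mu\ge\max\{0,\max_id(i,y)-\rho\}$, and apply Lemma 8. The matrix $B=(NA-no^\top)/\Delta$ is entire by Lemma 1, since its entries are $\Delta$ times linear combinations of $2\times2$ minors of $G$. Define
$$Y=k^\top Al,\qquad X=k_0+l_0-k_0l_0\Delta-k^\top Bl.$$
From (16) and (20), one obtains $YN=(1-k_0\Delta)(1-l_0\Delta)+\Delta k^\top Bl$, that is,
$$X\Delta+YN=1.\tag{23}$$

For $j\in S$, the term $e^sk_jA_{ji}l_i$ has the exponent
$$d(u,j)-d(i,j)+d(i,y)-\ell\le d(u,j)+d(j,y)-\ell\le\rho-\ell$$
by the triangle inequality. For $j\notin S$, its exponent is at most $-\mu+d(i,y)-\ell\le\rho-\ell$. Hence $e^sY\in\mathcal E_\alpha^{\rho-\ell}$. In particular, $YN\to0$ for real $s\to\infty$, so $X\not\equiv0$.

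Take $C=-Y/X$. By (23), this is the compensator (22) with $Q=-Y\Delta$ and $T=YN$. Using $\Delta y=Nu+o^\top g+\Delta\nu$, the closed loop becomes
$$u=-Yo^\top g-Y\Delta\,\nu,\qquad \eta=(XA+YB)g-Yn\,\nu.\tag{24}$$
By Lemma 1, $Yo^\top$, $Y\Delta$, $Yn$ and $YN$ lie in $e^{-s}\mathcal E^\rho_\alpha\subset\mathcal E^\rho_\alpha$. The holomorphic matrix $XA+YB=(A-Yno^\top)/\Delta$ lies in $\mathcal E_\alpha^{\max\{\rho,0\}}$ by the division rule.

*Necessity.* For any $\alpha$-stabilizing compensator with exponent $\rho$, let $Q\in\mathcal E^\rho_\alpha$ be the transfer function $\nu\mapsto u$. Then the map $g\mapsto\eta$ equals $G+GbQc^\top G$ and is holomorphic. Let $H$ be its $\mathcal{CC}$ block for a critical loop. By Lemma 3(a),
$$H-G_{\mathcal{CC}}=O\big(P^Ke^{(\rho-d(u,\mathcal C)-d(\mathcal C,y))r}\big)$$
on the circles. Lemma 3(b) thus requires $\rho\ge d(u,\mathcal C)+d(\mathcal C,y)$. ∎

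**Remark 1.** The necessity proofs remain valid for several inputs and measurements, with distances taken from the nearest input and to the nearest measurement. Feeding all inputs with one signal and adding all measurements preserves these distances. Hence Theorems 1 and 2 hold in this case too, and additional actuators or sensors lower the thresholds only if they shorten a path. ◁

It remains to consider nonzero ICs. For this, let $g=0$ and $\nu=0$, and start (22) with $u=y=0$ for $t<0$.

**Theorem 3 (Finite-time stabilization).** Under Assumptions 1 and 2, the following holds for almost all gains.

(a) If $\Gamma(\infty)\le0$, then the compensator (22) with $\alpha=\infty$ and $\rho=0$ brings the network to rest from all ICs in $L_2$. More precisely, the input, the port signals and the states are distributions in time supported in a fixed interval $[0,t_{\rm f}]$.

(b) If there is no loop, the same holds with $\rho=-1$. Then $Q$ and $T$ are convolutions with $C^\infty$ kernels of compact support in $[1,\infty)$, and $u$ is a $C^\infty$ function.

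(c) All ICs in $L_2$ can be brought to rest by controls $u\in\mathcal E^0_\infty$ if and only if $d(u,\mathcal C)=0$ for every loop. Otherwise, this fails even for some $C^\infty$ IC.

*Proof.* Let $X_0$ be the IC. Choose a particular solution of each Laplace transformed PDE, and denote the port values by $v^{\rm p}$ and $\eta^{\rm p}$. Then $u$ and $\eta-\eta^{\rm p}$ are given by (24) with
$$g=W\eta^{\rm p}-v^{\rm p},\qquad \nu=c^\top\eta^{\rm p}.$$
The resulting $u$ and $\eta$ do not depend on this choice.

For a line, take $v^{\rm p}=0$, which gives an entire solution of size $P^K\|X_0\|$. For a rod, two choices are used. The solution with zero Cauchy data at $z=0$ is entire and has this size for $r\le r_0$. The solution with $v^{\rm p}=0$ has this size, together with its port values, for $r\ge r_0$ by the resolvent estimate, if $r_0$ is large.

The first choice shows that $u$, $\eta$ and the states are entire. Both choices together give $|u|\le P^Ke^{\rho r}\|X_0\|$ and bound the port signals by $P^K\|X_0\|$. The states satisfy the same bound, as in Section II. The Paley–Wiener–Schwartz theorem proves (a) and (b).

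For the sufficiency in (c), add a fictitious measurement with a gain at every port. Then $\Gamma(\infty)\le0$, and (a) provides the control for almost all $W$ and $b$.

Conversely, let $d(u,\mathcal C)>0$, and let $i\in\mathcal C$ be a line with transport time $\tau$. Theorem 1 gives a smooth disturbance of finite duration at $i$ that is not $\infty$-recoverable. Split it into finitely many smooth pieces supported in intervals $[t_m,t_m+\tau]$ with $t_m\ge0$. Each piece produces the same port outputs as a smooth IC of the line imposed at time $t_m+\tau$. If all these ICs could be brought to rest, the sum of the delayed controls would recover the disturbance, which is a contradiction. ∎

## VII. Examples

In the first two examples, the rod has $\theta=1$ and $f=q=0$, so $L=1$. Two lines with $\beta=0$, ports $1$ and $2$, and transport times $\tau_1$ and $\tau_2$ form a heterodirectional system. All statements hold for almost all gains $\gamma_1,\dots,\gamma_4$.

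**Hyperbolic-Parabolic System.** The scalar version of the compensator setting of [1], without in-domain coupling, is
$$v_1=\gamma_1\eta_2+\gamma_3w'(1)+u,\quad v_2=\gamma_2\eta_1,\quad w'(0)=0,\quad w(1)=\gamma_4\eta_1,\quad y=\eta_1 .$$
Its only loop has
$$\Delta_{\mathcal C}=1-\gamma_1\gamma_2e^{-(\tau_1+\tau_2)s}-\gamma_3\gamma_4\sqrt s\tanh(\sqrt s)\,e^{-\tau_1s}.$$
There are zeros with $\operatorname{Re}s\sim\log|s|/(2\tau_1)$, so $\omega_{\mathcal C}=\infty$. The uncontrolled plant thus has eigenvalues with arbitrarily large real parts. Nevertheless, $\Gamma(\alpha)=0$ for all $\alpha$, and Theorem 3(a) gives finite-time stabilization by a time-invariant compensator.

**Parabolic-Hyperbolic System.** Reversing the order gives
$$w(1)=u,\quad w'(0)=\gamma_4\eta_2,\quad v_1=\gamma_1\eta_2+\gamma_3w(0),\quad v_2=\gamma_2\eta_1,\quad y=w'(1).$$
Here,
$$\Delta_{\mathcal C}=1-\gamma_2\Big(\gamma_1-\gamma_3\gamma_4\frac{\tanh\sqrt s}{\sqrt s}\Big)e^{-(\tau_1+\tau_2)s},\qquad \omega_{\mathcal C}=\frac{\log|\gamma_1\gamma_2|}{\tau_1+\tau_2}.$$
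Rates $\alpha<-\omega_{\mathcal C}$ are attained with any negative exponent. For $\alpha\ge-\omega_{\mathcal C}$, disturbances in the lines need the Gevrey radius $1$, and $\Gamma(\alpha)=2$. In particular, if $|\gamma_1\gamma_2|>1$, there is a smooth disturbance of finite duration after which no controller keeps $u$ and $\eta$ bounded. This happens although the system has the same triangular structure as the previous one.

**Network with a Bypass.** Let the input drive, in series, a rod of length $L_1$, a loop $\mathcal C_1$, a rod of length $L_2$, a loop $\mathcal C_2$ and a rod of length $L_3$ with a measurement at its far end. Each rod is traversed from end to end, and Assumption 2 is supposed to hold. Add a line from $u$ to $\mathcal C_2$, and let $\omega_{\mathcal C_1}<\omega_{\mathcal C_2}$. Then
$$\Gamma(\alpha)=\begin{cases}-\infty,&\alpha<-\omega_{\mathcal C_2},\\ L_3,&-\omega_{\mathcal C_2}\le\alpha<-\omega_{\mathcal C_1},\\ L_1+L_2+L_3,&\alpha\ge-\omega_{\mathcal C_1}.\end{cases}$$
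The threshold can therefore exceed the distance $d(u,y)=L_3$ between the input and the measurement.

**Exceptional Gains.** Let two identical lines be driven by $u$, each being closed on itself with the same nonzero gain. Then a linear combination of their states is unaffected by $u$, and its decay rate cannot be changed. Hence the exclusion of a null set of gains cannot be avoided.

## VIII. Concluding Remarks

For the considered networks, the regularity needed for stabilization is obtained from the abscissas of the hyperbolic loops and from shortest-path computations. This gives a direct rule for actuator and sensor placement: an infinite loss of derivatives is avoided exactly if every critical loop is actuated and measured without crossing a rod.

The results concern the nominal closed loop, with the compensator regarded as a transfer function. Robustness to parameter errors and a numerically stable realization of (22) are not addressed, and the kernels are obtained by an existence argument. In-domain and integral couplings may act as additional edges whose lengths depend on the support and the regularity of the coefficients. Determining these lengths would extend the formulas to the general subsystems of [1].

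## Appendix

**Proof of Lemma 4.** (a) Let $F$ be regular. Fix $s$, write $\Pi=\Pi(s)$ and divide $F$ by $e^{\kappa r(s)}$. There is an $s_1\in\mathbb D(s)$ with $|F(s_1)|\ge\Pi^{-K}$, and $|F|\le\Pi^K$ on the unit disc around $s_1$.

By Jensen's formula, the disc of radius $\varrho=\Pi^{-1/2}\le1/4$ around $s_1$ contains at most $M=4K$ zeros $\zeta_m$. Write $F=F_1\prod_m(\cdot-\zeta_m)$. Then $|F_1|\le(4/3)^M\Pi^K$ on the unit disc, and $|F_1(s_1)|\ge\Pi^{-K}$. Harnack's inequality for $\log((4/3)^M\Pi^K/|F_1|)$ bounds $|F_1|$ from below by a fixed power of $1/\Pi$ on the disc of radius $\varrho/2$. This disc contains $\mathbb D(s)$ because $\Pi\ge16$, which proves the zero count and (14).

Conversely, let $\mathbb D(s)$ contain at most $M$ zeros. Then some circle around $s$ of radius at most $\epsilon/(2\Pi)$ has distance at least $\epsilon/(4(M+1)\Pi)$ from $Z$. Estimate (14) gives the bound on this circle, and hence regularity.

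For (b) and (d), the following fact is used. Let $f_m,h_m$ be vectors in normed spaces, and let $\epsilon_m>0$ be summable. Then, for almost all $\gamma\in\mathbb R$, there is a $c_0>0$ with
$$\|f_m+\gamma h_m\|\ge c_0\epsilon_m\max\{\|f_m\|,\|h_m\|\}\quad\text{for all }m.\tag{25}$$
To see this, normalize the maximum to one and let $|\gamma|\le R$ with $R\ge1$. If $\|h_m\|<1/(2R)$, the left-hand side is at least $1/2$. Otherwise, it is smaller than $\epsilon_m$ only on a set of diameter at most $4R\epsilon_m$. The Borel–Cantelli lemma gives (25) for all large $m$, and each remaining term vanishes for at most one $\gamma$.

(b) By induction and Fubini's theorem, it suffices to treat $F_0+\gamma F_1$ with $F_0$ or $F_1$ regular. Divide each unit square into $O(\Pi^2)$ equal square cells, so small that every $\mathbb D(s)$ contains a cell. By (a), each cell contains a point $s_m$ with $\max\{|F_0|,|F_1|\}\ge\Pi^{-K}e^{\kappa r}$. The numbers $\epsilon_m=\Pi(s_m)^{-5}$ are summable, and (25) proves the claim.

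(c) By Cauchy's estimates, the bound at a zero $\zeta$ of $F_j$ persists, with a larger $K$, on a disc of radius $\Pi(\zeta)^{-K_2}$ for some fixed $K_2$. Outside these discs, (14) provides the bound.

(d) By (a), each unit square contains $O(\Pi^2)$ zeros $\zeta_m$ of $F_j$. Hence $\epsilon_m=\Pi(\zeta_m)^{-5}$ is summable. Apply (25) to $F(\zeta_m)$ and $\tilde F(\zeta_m)$, and then apply (c) to $F+\gamma\tilde F$, whose entry $j$ is still $F_j$. ∎

**Proof of Lemma 6.** Hörmander's theorem [19, Thm. 4.4.2] is used in the following form. If $\chi$ is subharmonic on an open set $\Omega\subset\mathbb C$ and $\int_\Omega|h|^2e^{-\chi}<\infty$, then $\bar\partial\xi=h$ has a solution with
$$\int_\Omega|\xi|^2e^{-\chi}(1+|s|^2)^{-2}\le\int_\Omega|h|^2e^{-\chi}.$$

Put $\tilde r=\operatorname{Re}\sqrt{1+|\operatorname{Re}s|+\mathrm i\operatorname{Im}s}$. This function is Lipschitz and satisfies $|\tilde r-r|\le K\log P$, so it can replace $r$ in all bounds. It is harmonic off the imaginary axis, and its normal derivative jumps by at most $1$ on this axis. The normal derivative of $\max\{-\operatorname{Re}s,0\}$ jumps by $1$, and $\log(16+|s|)$ is subharmonic. Consequently, $\kappa\tilde r+K\log P$ is subharmonic for $K\ge|\kappa|$, for either sign of $\kappa$.

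On $\Omega_{\alpha'}$, define
$$\beta_j=\frac{\bar F_je^{-2\kappa_j\tilde r}}{\sum_m|F_m|^2e^{-2\kappa_m\tilde r}}.$$
Then $\sum_j\beta_jF_j=1$. The hypothesis and Cauchy's estimates give $|\beta_j|+|\bar\partial\beta_j|\le P^Ke^{-\kappa_jr}$ almost everywhere. Solve
$$\bar\partial\xi_{jm}=\beta_m\bar\partial\beta_j-\beta_j\bar\partial\beta_m,\qquad \xi_{mj}=-\xi_{jm},$$
with the weight $\chi=-2(\kappa_j+\kappa_m)\tilde r+K\log P$ for a large $K$.

The functions $k_j=\beta_j-\sum_m\xi_{jm}F_m$ satisfy $\bar\partial k_j=0$, and $\sum_jk_jF_j=1$ by antisymmetry. Moreover, $k_je^{\kappa_jr}P^{-K}$ is square integrable. The mean value inequality yields $k_j\in\mathcal E_\alpha^{-\kappa_j}$, after decreasing a finite $\alpha'$ slightly. For real data, replace $k_j(s)$ by $\frac12\big(k_j(s)+\overline{k_j(\bar s)}\big)$. ∎
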